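# Tight Unconditional Time Bounds for Sparse Weisfeiler–Leman

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,s)$-LWL, the graph isomorphism heuristic behind SpeqNets, colors only those $k$-tuples of nodes that induce at most $s$ connected components. On graphs of bounded degree, it runs in time $\tilde O(n^s)$. We prove that this exponent cannot be improved by any method. For all $k\ge s\ge2$ and $\varepsilon>0$, no deterministic random-access machine decides in time $O(n^{s-\varepsilon})$ whether the $(k,s)$-LWL distinguishes two graphs of maximum degree three. The proof needs no complexity assumption. We also determine the optimal exponent on sparse graphs with nodes of high degree. On graphs of bounded degeneracy, it is $k-1$ for every $s<k$, so restricting the number of components saves only one factor of $n$ there.

## 1 Introduction

Many graph kernels and graph neural networks are built on the Weisfeiler–Leman algorithms, which iteratively color tuples of nodes. Longer tuples give more expressive models, but an $n$-node graph has $n^k$ tuples of length $k$. To reduce this cost, Morris, Rattan, Kiefer, and Ravanbakhsh [1] proposed the $(k,s)$-LWL, which discards all tuples inducing more than $s$ components. They also derived neural architectures of the same power, called SpeqNets. For fixed $k$ and bounded degree, they obtain the running time $\tilde O(n^s)$.

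This leaves two questions. First, their bound describes one way of running the algorithm. An isomorphism heuristic ultimately outputs a single bit, and another method might find this bit without listing the tuples. Secondly, sparse graphs such as social networks often contain nodes of high degree, and it is unclear how much a small $s$ saves on them.

**Present work.** We answer both questions by determining the optimal exponent of the running time; see Table 1. The lower bounds are unconditional and hold for unlabeled graphs. They apply to every deterministic algorithm on the word RAM, the model in which the upper bounds are obtained.

| Input graphs | Optimal exponent |
|---|---|
| Maximum degree three, $s\ge 2$ | $s$ |
| Bounded degeneracy, maximum degree $n^\gamma$, $s<k$ | $s+\gamma(k-s-1)$ |
| Bounded degeneracy, $s<k$ | $k-1$ |
| Maximum degree $n^\gamma$, $s<k$ | between $s+\gamma(k-s)$ and $s+\gamma(k-s+1)$ |

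*Table 1: The time needed to decide whether the $(k,s)$-LWL distinguishes two graphs. In the last three rows, $k\ge3$ and $0<\gamma\le1$.*

The main step is to show that the $(k,s)$-LWL on $n$-node graphs of maximum degree three can simulate almost $n^s$ steps of any random-access machine. Each component of a tuple stores one part of an address. All $s$ components are then in use, and the algorithm has none left with which to shortcut the computation.

### 1.1 Related work

**Sparse higher-order models.** The $(k,s)$-LWL generalizes the $\delta$-$k$-LWL of [2], which is the case $s=k$. Restrictions on the number of components also appear in set-based networks [3] and graph transformers [4].

**Lower bounds.** Grohe [5] showed that Weisfeiler–Leman equivalence is complete for polynomial time. Berkholz [6] used the time hierarchy theorem to obtain unconditional bounds for existential pebble games. For the folklore $k$-WL, which runs in time $O(n^{k+1}\log n)$, an unconditional word-RAM bound of $n^{ck}$ is known for some $c>0$ and large $k$ [7].

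The closest work is by Curticapean, Liu, Neuen, and Seppelt [8]. For $k\ge3$, they rule out time $O(n^{k-1-\varepsilon})$ for the folklore $k$-WL on multitape Turing machines. This leaves a gap of $n^2$ and concerns a different equivalence relation. We are not aware of an earlier unconditional bound that determines a superlinear exponent for any Weisfeiler–Leman variant.

**Techniques.** Our graphs are parity constructions in the tradition of Cai, Fürer, and Immerman [9]. As in [8], they simulate unit propagation on a succinct parity system, and a variable is represented by a sum of bits spread over a tuple. The construction in [8] reserves one address block for a checksum. Ours uses every block for data and is robust against additional nodes within a component.

We also use the one-way switches of [5], extendable families of shifts as in [7], and a counting argument of Roberson [10] that makes node labels unnecessary. Our treatment of random access follows the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky [11] and Heath [12]. We prove the version we need, since our circuit must be a product of much smaller factors.

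## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The parameters $k$ and $s$ are constants, and $\tilde O$ hides polylogarithmic factors.

**Graphs.** Input graphs are finite, simple, undirected, and unlabeled. The neighborhood of a node $v$ is $\delta(v)$. A graph is *$c$-degenerate* if its nodes can be deleted one at a time so that each has at most $c$ remaining neighbors when it is deleted. A tuple $\mathbf v\in V(G)^k$ is *legal* if its nodes induce at most $s$ components. Replacing its $j$th entry by $w$ gives the tuple $\phi_j(\mathbf v,w)$.

**Machines.** An *algorithm* is a deterministic word RAM with the usual arithmetic and Boolean instructions and words of $O(\log N)$ bits on inputs of length $N$. Graphs are given by adjacency lists. We use the following weak form of the time hierarchy theorem.

**Theorem 1** (cf. [13]). *For every integer $\Lambda\ge3$, some language is decidable in time $O(N^{\Lambda-1})$ but not in time $O(N^{\Lambda-2})$.*

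The usual diagonalization applies to this model because one word RAM can simulate any other with polylogarithmic slowdown.

### 2.1 Node-refinement algorithms

The $(k,s)$-LWL colors the legal tuples. The color $C_0(\mathbf v)$ records the equalities and adjacencies among the entries of $\mathbf v$. The color $C_{t+1}(\mathbf v)$ consists of $C_t(\mathbf v)$ and, for each $j\in[k]$, the multiset
$$\{\!\!\{\,C_t(\phi_j(\mathbf v,w)) \mid w\in\delta(v_j),\ \phi_j(\mathbf v,w)\text{ legal}\,\}\!\!\}.$$
Two graphs are *distinguished* if their color histograms differ for some $t$.

In the *global variant*, $w$ ranges over all nodes for which $\phi_j(\mathbf v,w)$ is legal, and each color in the multiset is paired with a bit indicating whether $w\in\delta(v_j)$. By induction on $t$, this variant refines the $(k,s)$-LWL and the $(k,s)$-LWL$^+$ of [1], all run on each graph separately. For $s=k$, it is the $\delta$-$k$-WL of [2].

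## 3 The complexity of the $(k,s)$-LWL

The *exponent* of the $(k,s)$-LWL on a graph class is the infimum of all $\alpha$ such that some algorithm decides in time $O(n^\alpha)$ whether the $(k,s)$-LWL distinguishes two given $n$-node graphs from the class. Our first result shows that the bound of [1] is optimal.

**Theorem 2.** *Let $k\ge s\ge2$ and $d\ge3$ be fixed. On graphs of maximum degree at most $d$, the exponent of the $(k,s)$-LWL is $s$.*

The second result covers sparse graphs of growing degree.

**Theorem 3.** *Let $k\ge3$, $1\le s<k$, and $0<\gamma\le1$, and let $c$ be sufficiently large in terms of $k$. On $c$-degenerate graphs of maximum degree at most $n^\gamma$, the exponent of the $(k,s)$-LWL is $s+\gamma(k-s-1)$.*

Without a bound on the degeneracy, the worst-case number of legal tuples remains a lower bound, up to a factor $n^{\varepsilon}$.

**Proposition 4.** *For $k,s,\gamma$ as in Theorem 3, the exponent on graphs of maximum degree at most $n^\gamma$ lies between $s+\gamma(k-s)$ and $s+\gamma(k-s+1)$.*

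### 3.1 Lower bounds

We first define succinct parity systems and translate them into graphs. We then encode computations in such systems.

#### 3.1.1 Row systems

A *parity system* is a set of equations $\sum_{a\in e}a=b_e$ over $\mathbb F_2$, each with one to three variables. We write $e$ both for an equation and for its set of variables. *Unit propagation* applies the following rule exhaustively: if $a\in e$ and values have been derived for all other variables of $e$, derive the value of $a$ that then satisfies $e$. The system is *refutable* if both values are derived for some variable.

**Definition 5.** Let $r\ge2$. An *$r$-row system* consists of a *control* parity system with variable set $Q$ and bipartite graphs $X_1,\dots,X_r$, called *rows*. The nodes of a row are *cells*, labeled by control variables, and *gates*, labeled by control equations. A gate labeled $e$ has exactly one adjacent cell labeled $a$ for each $a\in e$, and no other neighbors. We require the following.

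- **(S1)** Distinct control equations share at most one variable.
- **(S2)** Any set of at most $r$ control equations has a solution.
- **(S3)** If $e=\{a\}$ is a control equation, every cell labeled $a$ is adjacent to a gate labeled $e$.

The *product* is the following parity system. Its variables are the tuples in $X_1\times\dots\times X_r$ of cells with a common label. Every such tuple of gates with a common label $e$ gives an equation with right-hand side $b_e$. For each $a\in e$, this equation contains the tuple of adjacent cells labeled $a$.

#### 3.1.2 From row systems to graphs

Fix an $r$-row system with $r\le k$. Its *core* $B$ is the disjoint union of the rows, with the following additions for every control equation $e$:

- for each $i\in[r]$, a node $\mathsf{port}_{i,e}$ adjacent to all gates of $X_i$ labeled $e$;
- a node $\mathsf{hub}_e$ adjacent to these $r$ ports.

Let $R_i$ consist of $X_i$ and its ports. Gates and hubs are *upper* nodes, while cells and ports are *lower* nodes. Every edge joins an upper node to a lower node.

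Let $W$ be the $\mathbb F_2$-vector space with basis $\{[i,a]\mid i\in[r],a\in Q\}$, and put $[i,e]=\sum_{a\in e}[i,a]$. Each core node $p$ has a subspace $W_p$.

| Node $p$ | Generators of $W_p$ |
|---|---|
| Cell of $X_i$ labeled $a$ | $[i,a]$ |
| Gate of $X_i$ labeled $e$ | $[i,a]$ for $a\in e$ |
| $\mathsf{port}_{i,e}$ | $[i,e]$ |
| $\mathsf{hub}_e$ | $[1,e],\dots,[r,e]$ |

Along each edge, the upper space contains the lower one.

**Definition 6.** A *layout* is a graph $L$, whose nodes we call *places*. Every place $p$ has an *anchor* $\pi(p)\in V(B)$ and a subspace $U_p\subseteq W_{\pi(p)}$. It *checks* $e$ if $\pi(p)=\mathsf{hub}_e$ and $U_p=W_{\mathsf{hub}_e}$.

For $\beta\in\{0,1\}$, the nodes of the graph $G_\beta$ are the pairs $(p,f)$ with $f\colon U_p\to\mathbb F_2$ linear, subject to
$$\sum_{i\in[r]}f([i,e])=\beta\, b_e\qquad\text{if $p$ checks $e$.}$$
Nodes $(p,f)$ and $(q,f')$ are adjacent if $pq\in E(L)$ and $f,f'$ agree on $U_p\cap U_q$.

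We say that $(p,f)$ lies *over* $p$. Both graphs have the same number of nodes over each place, at most $2^{k+1}$. The projection to $L$ is a homomorphism, so legal tuples lie over legal tuples.

A set $P\subseteq V(B)$ is *narrow* if it is a union of at most $r$ cliques, that is, single nodes or edges. Subsets of narrow sets are narrow. Put $W(P)=\sum_{p\in P}W_p$. The next lemma says that narrow sets reveal no more than unit propagation does.

**Lemma 7.** *Suppose that the product is not refutable. Then, for each narrow set $P$, there is a nonempty set of linear maps $M\colon W\to\mathbb F_2$, called* safe *for $P$, with the following properties.*

1. *If $M$ is safe for $P$ and $\mathsf{hub}_e\in P$, then $\sum_iM([i,e])=b_e$.*
2. *If $P\subseteq P'$ are narrow, every map safe for $P'$ is safe for $P$.*
3. *If $P\subseteq P'$ are narrow, every map safe for $P$ agrees on $W(P)$ with a map safe for $P'$.*

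*Proof.* We have $W(P)=\bigoplus_iW_i(P)$, where $W_i(P)$ is the part with first index $i$. View each $W_i(P)$ as a subspace of $\mathbb F_2^Q$ and put
$$K(P)=\bigcap_{i\in[r]}W_i(P).$$
We regard assignments $Q\to\mathbb F_2$ as linear maps on $\mathbb F_2^Q$, and write $\mathbf 1_e$ for the indicator vector of $e$.

The *trace* of $M$ is the assignment $a\mapsto\sum_iM([i,a])$. Since $K(P)^\perp=\sum_iW_i(P)^\perp$, every assignment that agrees with this trace on $K(P)$ is the trace of a map that agrees with $M$ on $W(P)$. It therefore suffices to define safety for traces and to prove the three properties with $K(P)$ in place of $W(P)$.

Let $\rho$ be the partial assignment that unit propagation derives in the product. A value for a product variable is *good* if it does not contradict $\rho$. An assignment to the variables of a product equation is *good* if its values are good and satisfy the equation. A good value for $x$ extends to a good assignment for any equation containing $x$. Indeed, either another variable is unassigned by $\rho$ and can be adjusted, or $\rho(x)$ is the value forced by the equation.

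*Focused sets.* Call a narrow set $P$ *full* if it meets every row $X_i$. No clique meets two rows. Hence a full set is a union of $r$ cliques, one meeting each row. It contains no hub and at most one port of each row.

Let $p_i$ be the gate in $P\cap X_i$ if there is one, and the unique cell in $P\cap X_i$ otherwise. Let $S_i\subseteq Q$ be the set of variables in the label of $p_i$, and put $S(P)=\bigcap_iS_i$. Then $W_i(P)=\mathbb F_2^{S_i}$ and $K(P)=\mathbb F_2^{S(P)}$.

Call $P$ *focused* if it is full and $S(P)\neq\emptyset$. If all $p_i$ are gates with the same label, the *focus* of $P$ is the corresponding product equation. Otherwise, (S1) gives $S(P)=\{a\}$. The focus is then the product variable formed by the cells labeled $a$ that are equal or adjacent to the $p_i$. An assignment is *safe* for $P$ if its values on $S(P)$ are good for the focus. We note:

$(\ast)$ An assignment safe for a focused set $P$ satisfies every control equation $e\subseteq S(P)$.

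For $|e|\ge2$, the focus is an equation labeled $e$, by (S1). For $e=\{a\}$, (S3) implies that $\rho$ assigns $b_e$ to every product variable labeled $a$.

*Unfocused sets.* If $P$ is narrow and not focused, let $E(P)$ be the set of control equations with a hub or port in $P$. Each clique contributes at most one equation, so $E(P)$ has a solution by (S2).

Moreover, $K(P)$ lies in the span of $\{\mathbf 1_e\mid e\in E(P)\}$. If $P$ is full, this holds because $K(P)=0$. If $P$ misses $X_i$, it holds because $W_i(P)$ is spanned by such vectors. Thus all solutions of $E(P)$ have the same restriction to $K(P)$. We call an assignment *safe* for $P$ if it has this restriction.

*The three properties.* If $\mathsf{hub}_e\in P$, then $P$ is unfocused and $\mathbf 1_e\in K(P)$. This proves (1). Now let $P\subseteq P'$ be narrow, so that $K(P)\subseteq K(P')$.

If $P$ is focused, then so is $P'$. The focus of $P$ equals the focus of $P'$ or is one of its variables. Restricting and extending good assignments gives (2) and (3).

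If $P$ is unfocused, all assignments safe for $P$ agree on $K(P)$, so (3) follows from (2). If $P'$ is also unfocused, (2) follows from $E(P)\subseteq E(P')$. Finally, let $P'$ be focused. We may assume $K(P)\ne0$, so $P$ misses some row. Since $P$ contains no hub and at most one port of that row, $K(P)=\{0,\mathbf 1_e\}$ for some $e\in E(P)$. From $K(P)\subseteq K(P')$ we get $e\subseteq S(P')$, and $(\ast)$ gives (2). ∎

For a tuple $\mathbf p$ of places, let $\pi(\mathbf p)$ be its set of anchors. A layout is *thin* if every legal tuple $\mathbf p$ satisfies two conditions.

- **(T1)** The set $\pi(\mathbf p)$ is narrow.
- **(T2)** If $q$ is adjacent to $p_j$, then $\pi(\mathbf p)\cup\{\pi(q)\}$ is narrow or $U_{p_j}\cap U_q=0$.

**Lemma 8.** *If the layout is thin and the product is not refutable, then the global variant does not distinguish $G_0$ and $G_1$.*

*Proof.* Define $(p,f)+M=(p,f+M|_{U_p})$. If $M$ is safe for a set containing $\pi(p)$, this is a bijection from the nodes over $p$ in $G_0$ to those in $G_1$, by Lemma 7(1). Shifting all entries of a tuple by the same $M$ preserves its initial color and whether it is legal.

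We show by induction on $t$ that $\mathbf v$ and $\mathbf v+M$ have the same color after $t$ rounds, whenever $\mathbf v$ is a legal tuple of $G_0$ over $\mathbf p$ and $M$ is safe for $\pi(\mathbf p)$. The case $t=0$ was just noted.

For the step, fix $j$ and a place $q$ such that $\mathbf p'=\phi_j(\mathbf p,q)$ is legal. We choose a map $M'$ that is safe for $\pi(\mathbf p')$ and agrees with $M$ on

- $U_{p_i}$ for all $i\ne j$, and
- $U_{p_j}\cap U_q$ if $q$ is adjacent to $p_j$.

If $\pi(\mathbf p)\cup\{\pi(q)\}$ is narrow, extend $M$ to this set by Lemma 7(3) and apply Lemma 7(2). Otherwise, the second requirement is void by (T2). In that case, regard $M$ as safe for $\{\pi(p_i)\mid i\ne j\}$ and extend it to $\pi(\mathbf p')$.

The map $w\mapsto w+M'$ is a bijection between the nodes over $q$ in the two graphs, and
$$\phi_j(\mathbf v,w)+M'=\phi_j(\mathbf v+M,w+M').$$
Furthermore, $w$ is adjacent to $v_j$ exactly when $w+M'$ is adjacent to $v_j+M$. By induction, the nodes over $q$ contribute equally to the two $j$th multisets. This holds for all $j$ and $q$, which completes the step.

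Choosing one safe map for every legal $\mathbf p$ now shows that the histograms agree. ∎

For the converse, we use counting. A *pattern* $F$ is a finite set of variables with adjacency and equality constraints and $k$ distinct *roots*. A *match* in a graph is a map from the variables to its nodes that satisfies the constraints. Let $\#F(\mathbf v)$ be the number of matches sending the roots to $\mathbf v$. We call $F$ *visible* if, for some $t$, the color $C_t(\mathbf v)$ determines $\#F(\mathbf v)$ on legal tuples, uniformly over all graphs. There are three basic constructions.

1. For a legal tuple $\mathbf p$ of places, let $F_{\mathbf p}$ have only roots, constrained by the equalities and adjacencies of $\mathbf p$. It is visible and its count vanishes on illegal tuples.
2. Identifying the roots of two visible patterns multiplies their counts, and so preserves visibility.
3. Suppose that $F$ is visible and its count vanishes on illegal tuples. Add a variable adjacent to the $j$th root and make it the new $j$th root. The new count is $\sum_{w\in\delta(v_j)}\#F(\phi_j(\mathbf v,w))$, so the new pattern is visible.

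Let $\mathbf p$ be legal and $u_j\in U_{p_j}$. The equation $\sum_jf_j(u_j)=b$ is *derivable at $\mathbf p$* if there are a visible pattern and a match $\theta$ of it in $L$, with roots at $\mathbf p$, such that the following holds. In every match in $G_1$ lying over $\theta$, the root nodes $(p_j,f_j)$ satisfy the equation. The three constructions give three rules.

- **(D1)** If all entries of $\mathbf p$ are the same place and it checks $e$, then $\sum_{i\le r}f_i([i,e])=b_e$ is derivable at $\mathbf p$.
- **(D2)** Sums of equations derivable at $\mathbf p$ are derivable at $\mathbf p$.
- **(D3)** An equation derivable at $\mathbf p$ is derivable at a legal tuple $\phi_j(\mathbf p,q)$ if $q$ is adjacent to $p_j$ and $u_j\in U_q$.

For (D3), first identify the roots with those of $F_{\mathbf p}$, and then apply the third construction. Adjacent nodes over $p_j$ and $q$ agree on $u_j$.

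A layout is *mobile* if each $\mathbf x\in R_1\times\dots\times R_r$ has a legal tuple of places $\operatorname{rep}(\mathbf x)$, whose $i$th entry has space $W_{x_i}$ for $i\le r$, such that the following hold.

- **(M1)** Suppose that $\mathbf x'$ arises from $\mathbf x$ by moving one entry along an edge, and that $u_i\in W_{x_i}\cap W_{x_i'}$ for all $i$. If $\sum_{i\le r}f_i(u_i)=b$ is derivable at $\operatorname{rep}(\mathbf x)$, it is derivable at $\operatorname{rep}(\mathbf x')$.
- **(M2)** For every $e$, the equation $\sum_{i\le r}f_i([i,e])=b_e$ is derivable at $\operatorname{rep}(\mathsf{port}_{1,e},\dots,\mathsf{port}_{r,e})$.

**Lemma 9.** *If the layout is mobile and the product is refutable, then the $(k,s)$-LWL distinguishes $G_0$ and $G_1$.*

*Proof.* Suppose that unit propagation derives the value $b$ for a product variable $\mathbf x$ labeled $a$. We show by induction that $\sum_if_i([i,a])=b$ is derivable at $\operatorname{rep}(\mathbf x)$.

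Let $\mathbf g$ be the tuple of gates used in this step, with label $e$. Using (M1) for one entry at a time, move the equation of (M2) and the equations for the other variables of $\mathbf g$ to $\operatorname{rep}(\mathbf g)$. Their sum is the required equation, which (M1) moves to $\operatorname{rep}(\mathbf x)$.

Since the product is refutable, (D2) gives $0=1$ at some tuple $\mathbf p$. Hence some visible pattern has a match $\theta_0$ in $L$ over which $G_1$ has no match. After identifying its roots with those of $F_{\mathbf p}$, its total number of matches in a graph is determined by a color histogram.

For any match $\theta$ in $L$, the matches in $G_1$ over $\theta$ are the solutions of a linear system. Those in $G_0$ are the solutions of the corresponding homogeneous system. So $G_0$ has at least as many matches over every $\theta$, and strictly more over $\theta_0$. The histograms therefore differ. ∎

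#### 3.1.3 Two sparse layouts

The first layout gives maximum degree three.

**Lemma 10.** *An $s$-row system has a thin and mobile layout, constructible in time $\tilde O(|V(B)|)$, for which $G_0$ and $G_1$ have $O(|V(B)|)$ nodes and maximum degree at most three.*

*Proof.* We describe the construction for any $r\le k$. Replace each core node $p$ by a path of $\max(1,\deg p)$ places, all with anchor $p$ and space $W_p$. Call its first place $\hat p$.

For each core edge with upper end $p$ and lower end $q$, connect the two replacement paths by a new path with $2(k+1)$ inner places. Different core edges use different endpoints. The first $k+1$ inner places have anchor $p$, and the others have anchor $q$. Starting from $W_p$, the spaces drop by one dimension per step until they reach $W_q$, and then remain $W_q$. This takes at most $k$ steps. The size bound holds because upper nodes have bounded degree.

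A place on a replacement path has at most three neighbors, whose spaces are contained in its own. So a node over it has at most three neighbors. A node over an inner place has at most two neighbors towards the upper end and at most one towards the lower end.

Now let $r=s$. Any two edges of $L$ whose ends have different anchors are more than $k+1$ steps apart. Hence the anchors of a connected set of at most $k+1$ places form a clique. A legal tuple, with or without an additional neighbor of one entry, consists of at most $s$ such sets. Thus the layout is thin.

Put $\operatorname{rep}(\mathbf x)=(\hat x_1,\dots,\hat x_s,\hat x_1,\dots,\hat x_1)$. We move the first $s$ entries independently. After each step of the first entry, the last $k-s$ entries follow it one at a time. All tuples visited are legal.

For adjacent core nodes $p,q$, every space on the connecting path from $\hat p$ to $\hat q$ contains $W_p\cap W_q$. So (D3) gives (M1). For (M2), apply (D1) at a place replacing $\mathsf{hub}_e$, and move the $i$th entry to the $i$th port for each $i\le s$. ∎

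The second layout uses nodes of high degree to let the last $k-s$ entries carry parts of the address as well.

**Lemma 11.** *Let $s<k$ and $g\ge1$. Given a $k$-row system, put $D=\max_{i>s}|R_i|$. There is a thin and mobile layout for which $G_0$ and $G_1$ have*
$$\Theta\Big(\sum_{i\le s}|R_i|+D\,\big\lceil|R_1|/g\big\rceil\Big)$$
*nodes, maximum degree $O(D+g)$, and degeneracy $O(g)$. The graphs can be constructed in time nearly linear in their size.*

*Proof.* Apply the construction of Lemma 10 with $r=k$. Keep only the subgraphs $L_i$ induced by the places anchored in $R_i$.

Partition $L_1$ into $\lceil|L_1|/g\rceil$ groups of at most $g$ places. Let $\Gamma$ be the graph on these groups in which two groups are adjacent if an edge of $L_1$ joins them. For $i>s$, replace $L_i$ by the Cartesian product $L_i\,\square\,\Gamma$, where $(y,Z)$ has the anchor and space of $y$. Join $(y,Z)$ to each place of $L_1$ that lies in $Z$ or has a neighbor in $Z$. We call these edges *tethers*. Put
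$$\operatorname{rep}(\mathbf x)=\big(\hat x_1,\dots,\hat x_s,(\hat x_{s+1},Z),\dots,(\hat x_k,Z)\big),\qquad\text{where }\hat x_1\in Z.$$
The tethers make this tuple legal. Finally, for each $e$, add one place checking $e$, adjacent to the entries of $\operatorname{rep}(\mathsf{port}_{1,e},\dots,\mathsf{port}_{k,e})$.

Places of $L_1$ have degree $O(D)$, and all others have degree $O(g)$. Since $L_1$ itself has maximum degree at most three, deleting the nodes over it last gives the degeneracy bound.

Any $k$ anchors form a narrow set. The ends of an edge other than a tether have equal or adjacent anchors. The spaces at the ends of a tether belong to different rows and intersect trivially. Hence the layout is thin.

For (M1), move entries along paths as in Lemma 10. If the first entry steps from a group $Z$ into a group $Z'$, it remains adjacent to all entries $(y,Z)$. These then move to $(y,Z')$ one at a time, keeping their spaces. For (M2), start with all entries at the place checking $e$ and move them to their targets one at a time. The tuple is connected before the last move and legal after it. ∎

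#### 3.1.4 From computations to row systems

The next result shows that the product of the row sizes can be almost fully used as computation time.

**Proposition 12.** *Fix $r\ge2$, positive integers $\lambda_1,\dots,\lambda_r$ with sum $\Lambda\ge3$, and a language $A$ decidable in time $O(N^{\Lambda-1})$. Given a bit string of sufficiently large length $N$, one can construct an $r$-row system in time $\tilde O(\sum_iN^{\lambda_i})$ such that*

- *the control system has polylogarithmic size,*
- *$N^{\lambda_i}\le|X_i|=\tilde O(N^{\lambda_i})$ for all $i$, and*
- *the product is refutable if and only if the string belongs to $A$.*

*Proof.* Put $m=\lceil\log_2N\rceil$ and $h=\Lambda m$. We identify $\{0,1\}^h$ with $\{0,\dots,2^h-1\}$. Throughout, words have a fixed polylogarithmic length, and circuits have polylogarithmic size and construction time.

**Step 1: Reading each location at most once.** Pad the input to $2^m$ bits, and let $\iota_t$ be the bit at position $t\bmod 2^m$. We simulate the algorithm for $A$ by a machine whose state $\sigma_t$ is one word. In step $t$, the machine does the following.

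1. From $\sigma_t$ and $\iota_t$, it computes a word and stores it at location $t$.
2. It may request the word at a location $\operatorname{ad}(t)<t$, also computed from $\sigma_t$ and $\iota_t$.
3. From these data and the reply, it computes $\sigma_{t+1}$.

All computations are performed by circuits, and no location is requested twice.

To achieve this, represent the RAM memory by a binary trie of depth $O(\log N)$. An inner node stores the locations of its children, a leaf stores a memory word, and the state stores the location of the root. To access an address, read its path into the state. Then write a fresh, updated copy of the path from the leaf upwards, creating missing nodes and retaining the pointers to untouched siblings. The nodes that were read are no longer referenced, so they are never requested again.

Each access takes $O(\log N)$ steps. The machine first loads the input, waiting at most $2^m$ steps for each bit. It therefore finishes within $O(N^2+N^{\Lambda-1}\log N)<2^h$ steps, and idles afterwards.

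**Step 2: Routing the requests.** We implement this machine with write-once *registers* $(\tau,u)$, where $\tau$ is one of polylogarithmically many types and $u\in\{0,1\}^h$ is a position.

An *instruction* consists of types $\tau_1,\tau_2,\tau_3$, a mask $\mu\in\{0,1\}^h$, and a circuit. It acts at every position $u$. Once $(\tau_1,u)$ and $(\tau_2,u)$ are filled, the circuit reads them and either does nothing or writes a word to $(\tau_3,u\oplus\mu)$. We allow $\tau_1=\tau_2$.

We use only the zero mask, the single-bit masks, and the masks $2^j-1$. States and the packets below record their own position. With one instruction for each mask, they can therefore send a word to the same position, to a position differing in one bit, or to position $u+1$.

Initially, $(\mathsf{state},0)$ holds $\sigma_0$, and each $(\mathsf{input},u)$ holds $\iota_u$. From the state and input at position $t$, we fill $(\mathsf{mem},t)$ with the word to be stored. We also create a *packet* containing $\sigma_t$, $\iota_t$, and the request, if there is one.

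Every packet starts at level $0$ in position $t$. A packet with a request passes through levels $1,\dots,h$, each with its own register types. Its position at level $\ell\ge1$ consists of the $\ell$ leading bits of $\operatorname{ad}(t)$, followed by the number of earlier requests with the same leading bits. This number fits into $h-\ell$ bits because the requested locations are distinct. At level $h$, the position is $\operatorname{ad}(t)$.

At level $\ell$, call the positions with given $\ell$ leading bits a *block*. The packets in a block occupy an initial segment of it, in order of creation. A packet passes to level $\ell+1$ as follows.

*Finding the target.* A counter register at its position holds the numbers of earlier requests in the block whose next address bit is $0$ and $1$, respectively. The first packet of a block initializes its own counter. Every packet, including one without a request, writes the updated counts to the next position of its block, if that exists. A packet and its counter determine its target position.

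*Moving to the target.* The packet passes through $h$ stages. In stage $j$, it sets the $j$th least significant bit of its position to that of its target. We use separate register types for each stage and each value of the next address bit.

Packets from different blocks never meet, since the $\ell$ leading bits do not change. Consider two packets in one block with the same next address bit. Their sources $u<u'$ and targets $v<v'$ satisfy $v'-v\le u'-u$. If they met after stage $j$, then $u'-u<2^j$ and $v\equiv v'\pmod{2^j}$, which is impossible. So no register is used by two packets.

At level $h$, the packet reads $(\mathsf{mem},\operatorname{ad}(t))$. It has recorded its route, which takes $O(h^3)$ bits, and retraces it through a second copy of the registers. Back at position $t$, it writes $\sigma_{t+1}$ to $(\mathsf{state},t+1)$, provided $t+1<2^h$. A packet without a request does so immediately.

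Thus no register receives two different words. The packet of step $t$ waits only for counters and memory words produced by itself or by earlier steps. By induction on $t$, all state registers are filled correctly. The number of instructions is polylogarithmic.

**Step 3: Horn rules.** For each bit of each register, introduce two atoms, stating that it has value $0$ or value $1$. Do the same for each wire of each instruction at each position, identifying input wires with the register bits they read.

Take all circuit gates to have fan-in two, and express each row of a gate's truth table by a rule with two premises. Each circuit has a wire indicating whether it writes. By adding redundant gates, we make this wire depend syntactically on every input bit. A further rule transfers each output bit to the target register if this wire has value $1$.

The write wire receives a value only if all input bits have one. By induction on derivations, every derived register atom therefore describes a filled register correctly. By induction on the run, all such atoms are derived.

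We obtain polylogarithmically many predicates and rule schemes of the form
$$Z(u\oplus\mu)\leftarrow X(u)\wedge Y(u)\qquad\text{for all }u\in\{0,1\}^h.$$
Add one scheme that derives $\mathsf{Acc}(u)$ if the accept bit of the state at $u$ is $1$. The predicate $\mathsf{Acc}$ is never a premise. Some $\mathsf{Acc}(u)$ is derivable exactly when the input belongs to $A$.

Split $u$ into parts $u_1,\dots,u_r$ of lengths $\lambda_1m,\dots,\lambda_rm$. The initial facts form polylogarithmically many families $\{X(u)\mid u\in J_1\times\dots\times J_r\}$. This is because the initial state is at position $0$ and $\iota_u$ depends only on $u_r$.

**Step 4: Parity equations.** Every predicate becomes a control variable. We add the following equations, using fresh auxiliary variables each time.

- For each rule scheme, add
$$x_j+X=0,\qquad y_j+Y=0,\qquad x_j+y_j+z_j=0\qquad(j=1,2),$$
and $z_1+z_2+Z=0$.
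- For each family of initial facts with predicate $X$, add $\xi=0$ and $\xi+X=0$.
- With $\eta_0=\mathsf{Acc}$, add $\eta_{j-1}+\eta_j=0$ for $j\in[r]$, and $\eta_r=1$.

Row $X_i$ has a cell $(a,u_i)$ and a gate $(e,u_i)$ for all control variables $a$, control equations $e$, and $u_i\in\{0,1\}^{\lambda_im}$. The gate $(e,u_i)$ is adjacent to $(a,u_i)$ for $a\in e$. There are two exceptions. In $z_1+z_2+Z=0$, the gate uses the cell $(Z,u_i\oplus\mu_i)$. The cells of $\xi$ and the gates of its two equations exist only for $u_i\in J_i$.

Conditions (S1) and (S3) and the size and time bounds follow by inspection. For (S2), the zero assignment satisfies every equation except $\eta_r=1$. A set of at most $r$ equations containing $\eta_r=1$ omits some equation $\eta_{j-1}+\eta_j=0$. Then set $\eta_j,\dots,\eta_r$ to $1$ and all other variables to $0$.

In the product, unit propagation derives $0$ for every derivable Horn atom and $1$ for every $\mathsf{Acc}(u)$. So the product is refutable if the input belongs to $A$.

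Suppose that it does not. Assign $1$ to all $\eta_j(u)$, including $\mathsf{Acc}(u)$. Assign $0$ to all derivable atoms and all $\xi(u)$. Also assign $0$ to $x_j(u)$ if $X(u)$ is derivable, to $y_j(u)$ if $Y(u)$ is derivable, and to $z_j(u)$ if both are. Every product equation is now either fully assigned and satisfied, or has at least two unassigned variables. Unit propagation cannot leave this partial assignment, so the product is not refutable. ∎

#### 3.1.5 Proofs of the lower bounds in Theorems 2 and 3 and Proposition 4

Let $\alpha$ be the claimed lower bound, and suppose that some algorithm runs in time $O(n^{\alpha-\varepsilon})$. We have $\alpha>1$, and $\alpha>1+\gamma$ in Proposition 4. By decreasing $\varepsilon$, we may assume that $\alpha-\varepsilon$ satisfies the same inequalities.

Choose an integer $\lambda>(k+2)/\varepsilon$. Where $\gamma$ occurs, also require $\gamma\lambda>1$ and put $\nu=\lceil\gamma\lambda\rceil-1$. We use the following parameters.

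| Statement | Layout | Parameters |
|---|---|---|
| Theorem 2 | Lemma 10 | $r=s$; all $\lambda_i=\lambda$ |
| Theorem 3 | Lemma 11, $g=1$ | $r=k$; $\lambda_1=\lambda-\nu$; $\lambda_i=\lambda$ for $1<i\le s$; $\lambda_i=\nu$ for $i>s$ |
| Proposition 4 | Lemma 11, $g=N^\nu$ | $r=k$; $\lambda_i=\lambda$ for $i\le s$; $\lambda_i=\nu$ for $i>s$ |

In each case, $\Lambda=\sum_i\lambda_i\ge\alpha\lambda-k>2$. Take the language of Theorem 1 for this $\Lambda$, and apply Proposition 12 and the indicated layout. By Lemmas 8 and 9, the resulting graphs are distinguished by the $(k,s)$-LWL exactly when the input belongs to the language.

Their order satisfies $n=\Omega(N^\lambda)$ and $n=\tilde O(N^\lambda)$. In the first case, their maximum degree is at most three. In the other two, it is $\tilde O(N^\nu)$, which is at most $n^\gamma$ for large $N$ because $\nu<\gamma\lambda$. In the second case, their degeneracy is bounded in terms of $k$.

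The construction takes time $\tilde O(N^\lambda)$ in the first two cases and $\tilde O(N^{\lambda+\nu})$ in the third. Hence we can decide the language in time
$$\tilde O\big(N^{\lambda(\alpha-\varepsilon)}\big)\subseteq O\big(N^{\Lambda-2}\big),$$
contradicting Theorem 1. ∎

### 3.2 Asymptotic running time

It remains to prove the upper bounds. The *tuple graph* has the legal tuples as nodes, colored by $C_0$. It has an edge labeled $j$ between $\mathbf v$ and each legal $\phi_j(\mathbf v,w)$ with $w\in\delta(v_j)$. The $(k,s)$-LWL is color refinement on this graph [1].

On a graph with $M$ nodes and edges, the stable coloring can be computed in time $O(M\log M)$; see [14]. Edge labels are handled by subdividing each edge with a colored node. For maximum degree $d$, the tuple graph can be built in time $\tilde O(n^sd^{k-s+1})$ [1]. This completes the proofs of Theorem 2 and Proposition 4. The following lemma saves a factor of $d^2$ and completes the proof of Theorem 3.

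**Lemma 13.** *Let $s<k$ and let $c$ be fixed. The tuple graph of a $c$-degenerate graph of maximum degree at most $d$, where $1\le d\le n$, can be built in time $\tilde O(n^sd^{k-s-1})$.*

*Proof.* Orient the input graph with out-degree at most $c$. Let $F$ be an oriented graph with $j\le k+1$ nodes and $s'\le s$ components. Suppose that it has a rooted spanning forest with $f$ edges pointing away from the roots. We can list the induced copies of $F$ by following this forest. Each root has $n$ choices, each of these $f$ edges has at most $c$, and every other forest edge has at most $d$. If $j-f\le k-1$, this takes time
$$O\big(n^{s'}d^{\,j-f-s'}\big)\subseteq O\big(n^sd^{\,k-1-s}\big).$$
There are only constantly many $F$. So it suffices to find such a forest for the nodes underlying each node and each edge of the tuple graph.

If there are at most $k-1$ distinct nodes, any spanning forest works. If there are $k$, they span an edge because $s<k$, and we obtain $f\ge1$.

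In the remaining case, $F$ has $k+1$ nodes, namely the entries of a legal tuple $\mathbf v$ and a neighbor $w$ of $v_i$, where $\phi_i(\mathbf v,w)$ is legal. We need $f\ge2$. This is achievable if two components contain an edge. It is also achievable if $F$ contains a triangle or a path with three edges, since two of the three edges point the same way along it.

Otherwise, the edges of $F$ form a single star, with $v_i$ or $w$ as a center. Deleting the center leaves $k>s$ isolated nodes. This contradicts the legality of $\mathbf v$ and $\phi_i(\mathbf v,w)$. ∎

## 4 Consequences for SpeqNets

Our reduction also applies to graph representations whose power is only known to lie between two refinement algorithms.

**Corollary 14.** *Let $k\ge k'\ge s\ge2$ and $\varepsilon>0$. Let $f$ map graphs of maximum degree at most three to bit strings. Suppose that $f$ separates all pairs distinguished by the $(k',s)$-LWL, and only pairs distinguished by the global variant of the $(k,s)$-LWL. Then no algorithm computes $f$ in time $O(n^{s-\varepsilon})$.*

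*Proof.* Use the layout of Lemma 10 for $(k,s)$. The proof of its mobility works for any number $k'\ge s$ of entries. By Lemmas 8 and 9, $f(G_0)\ne f(G_1)$ holds exactly when the product is refutable. The argument of Section 3.1.5 now applies. ∎

Since $(k,s)$-SpeqNets have the power of the $(k,s)$-LWL [1], no deterministic implementation with exactly this power runs in time $O(n^{s-\varepsilon})$, however it represents tuples and features. The same holds for the $(k,s)$-LWL$^+$. Taking $s=k$ rules out time $O(n^{k-\varepsilon})$ for the $\delta$-$k$-LWL and the $\delta$-$k$-WL.

## 5 Conclusion

We determined the optimal time exponent of the $(k,s)$-LWL on graphs of bounded degree and on graphs of bounded degeneracy. Under a constant degree bound, the parameter $s$ is exactly the exponent. Under a degeneracy bound alone, all choices $s<k$ have the same exponent $k-1$.

The bounds concern deterministic algorithms and refinement run until it is stable. They do not address a fixed number of iterations, and they do not exclude a faster invariant that distinguishes additional pairs of graphs. When only the maximum degree $d=n^\gamma$ is bounded, a gap of one factor $d$ remains open.
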